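# Hiding the Shape of Gradients in Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. protect labels in split learning with zero-mean noise whose law depends on the label but not on the gradient. They optimize it for two classes, Gaussian gradients and Gaussian noise. We ask what such noise can achieve without these restrictions. For $K$ arbitrary gradient laws on the unit ball of $\mathbb R^d$, we bound the least noise power that brings all classes within total variation distance $\delta$. It is an explicit term for the class means plus a remainder whose worst-case order is exactly
$$\min\{K,\ d\log(2+K/d),\ d\log(1/\delta),\ d^2\}.$$
Two sharp results underlie this formula. A simple rejection sampler turns any gradient law on the ball into a Gaussian of variance $\sigma^2$ per coordinate, with error $e^{-\pi^2\sigma^2/8+O(\sigma)}$ in every dimension. Moreover, one fixed law can be reached *exactly* from every law on the ball, and the least power that permits this is $(4/\pi^2+o(1))d^2$.

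## 1 Introduction

In two-party split learning, a *passive party* holds the features and the lower layers of a network, while an *active party* holds the labels and the upper layers. For each example, the active party returns the gradient of the loss at the cut layer. Li et al. [9] showed that these gradients reveal the labels. Their defense adds independent zero-mean noise, with one noise law per class, and seeks to minimize the total variation distance between the classes under a power constraint. To obtain a tractable problem, they pass to a KL upper bound and take both the gradients and the noise to be Gaussian.

The Gaussian model removes a real difficulty. Two Gaussians with equal means become identical once their covariances are matched. General gradient laws also differ in shape, and the noise must remove that difference without seeing the gradient to which it is added. By Cramér's theorem, independent noise never makes a non-Gaussian law Gaussian. One can add to each class a centered sample from every other class, but the power then grows linearly with the number of classes.

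We therefore ask: **how much label-dependent, gradient-independent noise is needed to make arbitrary gradient laws indistinguishable?**

We first identify a label-uncovering method that no low-power noise of this kind can stop. We then construct noise that matches the resulting lower bound up to a universal constant, for every dimension, number of classes and leakage level $\delta\le 1/4$. In two regimes we also find the exact leading constant. Finally, we show that Gaussian noise can need power of order $d/\sqrt\delta$ where $d\log(1/\delta)$ suffices.

### 1.1 Related work

**Label protection.** The conference version of [9] names the optimized Gaussian perturbation Marvell. Yang et al. [12] obtain differential privacy with noise that depends on each example's gradient. Such dependence changes the problem: sending $g/\delta$ with probability $\delta$, and zero otherwise, has leakage at most $\delta$ and power at most $1/\delta$. Making two laws identical by dependent unbiased noise amounts to finding a common majorant in the convex order, whose least variance was characterized by Bołbotowski and Bouchitté [3]. We keep the independent noise model of [9].

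**Factors of probability laws.** Divisibility under convolution is a classical subject [10]. The closest optimization problem we know is that of Kagan et al. [7], who find the least variance of independent noise that symmetrizes a Bernoulli variable. Bobkov, Chistyakov and Götze [2] construct particular non-Gaussian summands whose sum is nearly Gaussian in total variation. Our Theorem 2 allows one summand to be any bounded law and gives the optimal exponent, uniformly in the dimension. Ehm, Gneiting and Richards [6] find the least variance of a band-limited density, which supplies one of our lower bounds. We know of no earlier tight bounds on the variance of a common convolution multiple in terms of $K$ and $d$.

## 2 Label leakage under independent noise

We first fix the setting and then describe the attack behind our lower bounds.

### 2.1 Split learning with $K$ classes

The parties train a model $h\circ f$, and the active party communicates $g=\nabla_{f(X)}L\in\mathbb R^d$. Class $k\in\{1,\dots,K\}$ has probability $p_k>0$. Its gradient $g^{(k)}$ has law $\mu_k$ and mean $m_k$. We assume $\|g\|\le1$, as holds after clipping or rescaling. These data form an *instance*, which the active party knows.

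The active party sends $\tilde g^{(k)}=g^{(k)}+n^{(k)}$, where $n^{(k)}\sim\nu_k$ has mean zero and is independent of $g^{(k)}$. The *leakage* is
$$\max_{k,l}\ \mathrm{TV}(\mu_k*\nu_k,\ \mu_l*\nu_l).$$
Leakage at most $\delta$ means that every test between two classes has detection error at least $(1-\delta)/2$. As in [9], the attacker sees one gradient and has no example-level side information.

We write $\hat\mu(t)=\mathbb E_{g\sim\mu}e^{i\langle t,g\rangle}$. A law $Q$ is a *multiple* of $\mu$ if $Q=\mu*\nu$ for some probability law $\nu$. The letters $c,C$ denote positive universal constants.

### 2.2 Frequency-based label uncovering method

Consider the score $\cos\langle t,\tilde g\rangle$ for a frequency $t\in\mathbb R^d$.

- **Observation 1.** Independent noise preserves the zeros of $\hat\mu_k$. For $\|t\|\ge\pi/2$, let $\mu_{[t]}$ be uniform on the two points $\pm\pi t/(2\|t\|^2)$ of the unit ball. A class with this law has expected score zero, whatever noise it receives.
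- **Observation 2.** Weak noise cannot make the score small at most frequencies. If $\nu$ has second moment $V$ and $t\sim\mathcal N(0,aI)$, Jensen's inequality gives
$$\mathbb E_t\,\hat\nu(t)=\mathbb E_{n\sim\nu}\,e^{-a\|n\|^2/2}\ge e^{-aV/2}.\tag{1}$$

Suppose one class has gradient identically zero and noise $\nu$, and another has law $\mu_{[t]}$. Leakage at most $\delta$ forces
$$|\hat\nu(t)|\le2\delta.\tag{2}$$
Each further class can impose another such constraint, and (1) turns these constraints into a lower bound on the power.

## 3 Protecting arbitrary gradient distributions

### 3.1 Formulating the minimum-power objective

We fix the leakage and minimize the power, which is the inverse form of the trade-off in [9]:
$$P^*(\delta)=\inf\Big\{\sum_kp_k\,\mathbb E\|n^{(k)}\|^2\ :\ \text{leakage}\le\delta\Big\}.$$
Let $\bar m=\sum_kp_km_k$ and $B=\sum_kp_k\|m_k-\bar m\|^2$. Define
$$\Lambda=\min\{K,\ d\log(2+K/d),\ d\log(1/\delta),\ d^2\}.$$
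When $\delta=0$, we read $B/\delta$ as $0$ if $B=0$ and as $\infty$ otherwise.

### 3.2 Determining the optimal power

**Theorem 1.** *Let $d\ge1$, $K\ge2$ and $0\le\delta\le1/4$.*

*(a) Every instance satisfies*
$$B/\delta-1\ \le\ P^*(\delta)\ \le\ B/\delta+C\Lambda.$$

*(b) Some instance with equally likely classes and all means zero satisfies $P^*(\delta)\ge c\Lambda$.*

The noise has two independent components. The first turns the class laws into translates of one another, exactly or approximately, at cost $O(\Lambda)$. The second hides the translations. This second step and the term $B/\delta$ come from standard arguments, so the content of the theorem lies in $\Lambda$.

The term $d\log(1/\delta)$ is achieved by an explicit sampler. For a class with law $\mu$ and for $\zeta\in\mathbb C^d$, let $M(\zeta)=\mathbb E_{g\sim\mu}e^{\langle\zeta,g\rangle}$, where $\langle\zeta,g\rangle=\sum_j\zeta_jg_j$. Fix a smooth function $\phi$ that equals $0$ on $(-\infty,1/\sigma]$ and $1$ on $[3/\sigma,\infty)$, with $0\le\phi'\le\sigma$. Put
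$$\Psi=\phi(\operatorname{Re}M)/M,$$
with $\Psi=0$ wherever the numerator vanishes. Then $0\le\operatorname{Re}\Psi\le\sigma$. The sampler is as follows.

1. Draw independent $a,b\sim\mathcal N(0,\sigma^{-2}I)$.
2. Accept with probability $\operatorname{Re}\Psi(a+ib)/\sigma$, and otherwise return to step 1.
3. Set $x=\sigma^2a$ and output $n=x-\mathbb Ex$.

**Theorem 2.** *There is a universal $\sigma_0$ such that, for every $\sigma\ge\sigma_0$, every $d$ and every law $\mu$ on the unit ball with mean $m$, the output law $\nu$ satisfies*
$$\mathrm{TV}\big(\mu*\nu,\ \mathcal N(m,\sigma^2I)\big)\le e^{-\pi^2\sigma^2/8+C\sigma},\qquad \mathbb E\|n\|^2\le d(\sigma^2+1).$$
*The expected number of trials is at most $2\sigma$. Conversely, if $\mu$ is uniform on $\pm e_1$, every $\nu$ leaves a distance of at least $\frac12e^{-\pi^2\sigma^2/8}$.*

Thus the active party can enforce the Gaussian model that [9] assumes, up to an exponentially small error. For the empirical law of $N$ gradients, a trial takes $O(Nd)$ operations. The proof also shows that replacing $\mathbb Ex$ by $-m$ in step 3 introduces only an exponentially small bias.

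When the means agree, the error can be removed entirely, at a cost independent of $K$. Let $\Pi(d,\delta)$ be the supremum of $P^*(\delta)$ over all $K$ and all instances with equal means.

**Theorem 3.** *For each $d$, there is a single law that is a multiple of every law on the unit ball of $\mathbb R^d$ and has second moment $(4/\pi^2+o(1))d^2$ as $d\to\infty$. This is optimal:*
$$\Pi(d,0)=\Big(\frac4{\pi^2}+o(1)\Big)d^2.$$
*Moreover, if $\delta\to0$ and $\log(1/\delta)=o(d)$, then*
$$\Pi(d,\delta)=\Big(\frac8{\pi^2}+o(1)\Big)d\log(1/\delta).$$

All three theorems are proved in the Appendix.

## 4 Comparison with Gaussian noise

We compare with the best Gaussian noise, allowing an arbitrary covariance matrix for each class. Take $K=2d$ equally likely classes. For $k\le d$, class $k$ is uniform on $\pm e_k$. The other classes have gradient zero. Let $0<\delta\le1/200$.

Project a zero class and class $k$ onto $e_k$. Their perturbed characteristic functions have the form
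$$\varphi_0(t)=e^{-vt^2/2},\qquad \varphi_1(t)=e^{-v't^2/2}\cos t.$$
They satisfy $\varphi_0(t)^4=\varphi_0(2t)$ and $\varphi_1(t)^4-\varphi_1(2t)=\varphi_1(t)^4\tan^4t$. Since $|\varphi_0-\varphi_1|\le2\delta$, it follows that $\varphi_1(t)^4t^4\le10\delta$ for $0<t\le1$.

At $t^4=200\delta$, this gives $\varphi_0(t)\le20^{-1/4}+2\delta<e^{-1/2}$, so $v>(200\delta)^{-1/2}$. Summing over the coordinates and the zero classes gives the first row below.

| Noise | Power on this instance | Reaches $\delta=0$ |
|---|---|---|
| Best Gaussian noise | at least $d/(30\sqrt\delta)$ | no |
| Sampler of Theorem 2 | $O(d\log(1/\delta))$ | not guaranteed |
| Noise of Theorem 1 | $O(d)$ | yes |

## 5 Conclusion

We have determined the worst-case power that label-dependent independent noise needs to hide the shape of bounded gradient laws. The results are theoretical. The constants in Theorem 1 are large, and we do not claim efficient samplers for the exact constructions. Our step for hiding the means can expose a $\delta$ fraction of the labels, although any other method of hiding the means can replace it. The leading constant in the regime $d\log(K/d)$ remains open.

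## Appendix

Auxiliary notation is local to each subsection. Theorem 1 is proved last because it uses all the constructions.

### A.1 Proof of Theorem 2

Adding imaginary Gaussian noise is a known deconvolution device [11]. Here the essential point is that $\operatorname{Re}(1/M)$ is positive with very high probability, whatever the dimension.

Let $\sigma\ge200$, let $\zeta=a+ib$ be as in step 1 of the sampler, and put $\mathcal B=\{\operatorname{Re}M(\zeta)\le3/\sigma\}$. Call a quantity *negligible* if it is at most $e^{-\pi^2\sigma^2/8+C\sigma}$.

**The event $\mathcal B$ has negligible probability.** For $\|g\|\le1$,
$$\mathbb E_\zeta|e^{\langle\zeta,g\rangle}-1|^2=e^{2\|g\|^2/\sigma^2}-1\le4/\sigma^2.$$
By Markov's inequality, the closed set $\mathcal A=\{\zeta:\mathbb E_g|e^{\langle\zeta,g\rangle}-1|\le4/\sigma\}$ has probability at least $1/2$.

Put $R=\pi/2-200/\sigma$. If $\zeta_0\in\mathcal A$ and $\eta\in\mathbb C^d$ has norm at most $R$, then
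$$|M(\zeta_0+\eta)-M(\eta)|\le4e^R/\sigma\le20/\sigma,\qquad \operatorname{Re}M(\eta)\ge e^{-R}\cos R\ge25/\sigma.$$
Hence $\zeta_0+\eta\notin\mathcal B$. Gaussian concentration [8] says that the $u$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-u^2/2}$. Thus $\Pr(\mathcal B)\le e^{-\sigma^2R^2/2}$, which is negligible.

**The sampler nearly inverts convolution by $\mu$.** Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$. For a function $\Phi$ on $\mathbb C^d$, define
$$T\Phi(x)=\gamma(x)\,\mathbb E_b\Phi(x/\sigma^2+ib).$$
Then $\|T\Phi\|_1\le\mathbb E|\Phi(\zeta)|$.

Let $\bar\partial_g=\sum_jg_j(\partial_{a_j}+i\partial_{b_j})$, which annihilates holomorphic functions. Suppose $\Phi$ and its first derivatives grow at most exponentially. Differentiating in $x$ along $g$ and integrating by parts in $b$ gives
$$\partial_gT\Phi=T\big[-\langle\zeta,g\rangle\Phi+\sigma^{-2}\bar\partial_g\Phi\big].$$
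Consequently,
$$\frac{d}{d\tau}\Big(T\big[e^{(1-\tau)\langle\zeta,g\rangle}\Psi\big](x-\tau g)\Big)=-\sigma^{-2}\,T\big[e^{(1-\tau)\langle\zeta,g\rangle}\bar\partial_g\Psi\big](x-\tau g).$$

We have $|\bar\partial_g\operatorname{Re}M|=|\sum_jg_j\,\partial M/\partial\zeta_j|\le M(a)$. The choice of $\phi$ then gives $|\bar\partial_g\Psi|\le\sigma^2M(a)\mathbf 1_{\mathcal B}$ and $|M\Psi-1|\le\mathbf 1_{\mathcal B}$. Integrate the last display over $\tau\in[0,1]$, average over $g\sim\mu$, and use $T1=\gamma$. This yields
$$\|\mu*T\Psi-\gamma\|_1\le\Pr(\mathcal B)+\int_0^1\mathbb E\big[M(\tau a)M(a)\mathbf 1_{\mathcal B}\big]\,d\tau.$$
By Minkowski's inequality, $M(\tau a)$ has $L^{2\sigma^2}$ norm at most $e$. Hölder's inequality therefore bounds the right side by the negligible quantity
$$\varepsilon=(1+e^2)\Pr(\mathcal B)^{1-1/\sigma^2}.$$

Taking real parts and total masses shows that $|\mathbb E\operatorname{Re}\Psi-1|\le\varepsilon$. For large $\sigma$ we have $\varepsilon\le1/2$, so the expected number of trials is at most $2\sigma$. The accepted $x$ has density $\nu_0=T[\operatorname{Re}\Psi]/\mathbb E\operatorname{Re}\Psi$, and
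$$\nu_0\le2\sigma\gamma,\qquad \|\mu*\nu_0-\gamma\|_1\le2\varepsilon.$$

**Centering and power.** For a unit vector $u$ and $j\in\{1,2\}$, Hölder's inequality and $\nu_0\le2\sigma\gamma$ give
$$\Big|\int\langle u,x\rangle^j(\mu*\nu_0-\gamma)\,dx\Big|\le(2\varepsilon)^{1-1/\sigma}\Big(\int|\langle u,x\rangle|^{j\sigma}(\mu*\nu_0+\gamma)\,dx\Big)^{1/\sigma}\le C\sigma^3\varepsilon^{1-1/\sigma}.$$
This is negligible. Hence the mean $z$ of $\mu*\nu_0$ has negligible norm, and the second moment of $\mu*\nu_0$ is at most $d(\sigma^2+1)$. Variances add under convolution, so the same bound holds for $\mathbb E\|n\|^2$. The law $\mu*\nu$ is the translate of $\mu*\nu_0$ by $m-z$, so it is within $\varepsilon+\|z\|/\sigma$ of $\mathcal N(m,\sigma^2I)$.

For the converse, evaluate characteristic functions at $(\pi/2)e_1$. That of $\mu*\nu$ vanishes, while that of the Gaussian equals $e^{-\pi^2\sigma^2/8}$. ∎

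### A.2 Exact multiples from positive kernels

For Hermitian kernels, $H\preceq H'$ means that $H'-H$ is positive semidefinite. Products of kernels are pointwise. Sums, products and pointwise limits preserve positive semidefiniteness.

**Lemma 4.** *Let $G\succeq0$ be a smooth kernel with positive real values on an open set $\Omega\subset\mathbb R^d$, and put*
$$\Gamma(s)=\sum_j\partial_{s_j}\partial_{t_j}\log G(s,t)\big|_{t=s}.$$
*Let $\psi\in H^1(\mathbb R^d)$ be real and supported in $\Omega$, with $\int\psi^2=1$ and $\int\psi^2\Gamma<\infty$. Then there is a law $Q$ with second moment $\int(\|\nabla\psi\|^2+\psi^2\Gamma)$ that is a multiple of every $\mu$ for which $G(s,t)/\hat\mu(s-t)$ is defined and positive semidefinite on $\Omega$.*

*Proof.* Let $H\succeq0$ be continuous, with the same diagonal as $G$. There is a continuous map $e$ into the unit sphere of a Hilbert space such that
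$$H(s,t)\big/\sqrt{G(s,s)G(t,t)}=\langle e(s),e(t)\rangle.$$
Put $F=\psi e$, extended by zero, and $\Phi_H(\xi)=\int\langle F(s+\xi),F(s)\rangle\,ds$. Let $\mathcal F$ be the unitary Fourier transform. By Plancherel's theorem, $\Phi_H$ is the characteristic function of the probability density $\|\mathcal FF\|^2$.

Let $Q$ be the law obtained from $H=G$. In this case $e$ is smooth, $\langle e,\partial_je\rangle=0$ and $\sum_j\|\partial_je\|^2=\Gamma$. So the second moment of $Q$ is $\int\|\nabla F\|^2=\int(\|\nabla\psi\|^2+\psi^2\Gamma)$.

Taking $H(s,t)=G(s,t)/\hat\mu(s-t)$ gives $\Phi_G=\hat\mu\,\Phi_H$. Hence $Q$ is a multiple of $\mu$. ∎

### A.3 A common multiple of $K$ laws

**Proposition 5.** *Any $K$ laws on the unit ball have a common multiple with second moment at most $Cd\log(2+K/d)$.*

*Proof.* We use a Gaussian kernel with one small correction for each class. Let $\varepsilon=\min\{1/32,d/K\}$ and $\lambda=400\log(50/\varepsilon)$. Define
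$$r_k(s,t)=\varepsilon\,\mathbb E_{g\sim\mu_k}e^{\lambda\langle s,g\rangle\langle t,g\rangle},\qquad R_k(s)=r_k(s,s).$$
On $\Omega=\{s:\max_kR_k(s)<1\}$, set
$$G(s,t)=e^{\lambda\langle s,t\rangle}\prod_k(1-r_k(s,t))^{-1}.$$
Each $r_k$ is positive semidefinite, and $0<r_k<1$ on $\Omega\times\Omega$. Expanding the geometric series shows that $G\succeq0$ and $(1-r_k)G\succeq0$.

**Divisibility.** Fix $k$ and let $g\sim\mu_k$. Write $w=\langle s,g\rangle\langle t,g\rangle$ and
$$A(s,t)=\mathbb E\,(e^{i\langle s,g\rangle}-1)(e^{-i\langle t,g\rangle}-1).$$
Apply Cauchy–Schwarz, with weights $2^{-j}$, to the exponential series. This gives
$$A\preceq\mathbb E\sum_{j\ge1}\frac{2^jw^j}{(j!)^2}\preceq\mathbb E(e^{2w}-1).$$

For every integer $j\ge0$,
$$(1+2/\lambda)^j-1\le\tfrac1{50}(1+\varepsilon2^j).$$
Indeed, for $j\le\lambda/200$ the left side is at most $e^{1/100}-1<1/50$. For larger $j$, since $\lambda\ge12$, we have $2^{-j}e^{2j/\lambda}\le e^{-j/2}\le e^{-\lambda/400}=\varepsilon/50$.

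Comparing the coefficients of $w^j$ now gives
$$(e^{2w}-1)e^{\lambda w}\preceq\tfrac1{50}(1+\varepsilon e^{\lambda w})e^{\lambda w}.$$
Multiply by $e^{\lambda(\langle s,t\rangle-w)}$, which is positive semidefinite because $\|g\|\le1$. Then average over $g$ and multiply by $\prod_l(1-r_l)^{-1}$. We obtain
$$AG\preceq\tfrac1{50}(1+r_k)G\preceq\tfrac1{25}G.\tag{3}$$

Let $\beta=\hat\mu_k-1$ and $N(s,t)=1-\hat\mu_k(s-t)$. Then $-N=A+\beta(s)+\overline{\beta(t)}$. Completing a square and applying Jensen's inequality gives
$$\pm\big(\beta(s)+\overline{\beta(t)}\big)\preceq\tfrac15+5\beta(s)\overline{\beta(t)}\preceq\tfrac15+5A.$$
Thus $\pm N\preceq D:=\frac15+6A$. By (3), $DG\preceq\theta G$ with $\theta=11/25$. In particular, $|N(s,t)|\le\sqrt{D(s,s)D(t,t)}\le\theta$.

Two-sided bounds of this kind can be multiplied, because
$$2(DD'\pm NN')=(D+N)(D'\pm N')+(D-N)(D'\mp N').$$
Hence $\pm N^jG\preceq D^jG\preceq\theta^jG$ for all $j$, and
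$$\frac{G(s,t)}{\hat\mu_k(s-t)}=\sum_{j\ge0}N^jG\succeq\Big(1-\frac{\theta}{1-\theta}\Big)G\succeq0.$$

**Second moment.** In Lemma 4, take $\psi=\sqrt q$, where $q$ is the probability density
$$q(s)\propto e^{-8\lambda\|s\|^2}\prod_k(1-2R_k(s))_+^4.$$
Put $W_k(s)=\varepsilon\lambda\,\mathbb E_{g\sim\mu_k}e^{2\lambda\langle s,g\rangle^2}$. On the support of $q$ we have $R_k\le1/2$. There, differentiation and Cauchy–Schwarz give
$$\sum_j\partial_{s_j}\partial_{t_j}r_k\big|_{t=s}\le W_k,\qquad \|\nabla R_k\|^2=4\|\nabla_sr_k\|^2\big|_{t=s}\le2W_k,\qquad \Delta R_k\le4W_k.$$
With $U=-\log q$, it follows that on $\{q>0\}$,
$$\Gamma\le\lambda d+4\sum_kW_k,\qquad \Delta U\le16\lambda d+64\sum_k\frac{W_k}{(1-2R_k)^2}.$$
The density $q$ is $C^2$, and its first two derivatives have Gaussian decay. Hence $\int\Delta q=0$, which gives $\int\|\nabla\psi\|^2=\frac14\mathbb E_q\|\nabla U\|^2=\frac14\mathbb E_q\Delta U$. The second moment of $Q$ is therefore at most
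$$5\lambda d+20\sum_k\mathbb E_q\frac{W_k}{(1-2R_k)^2}.\tag{4}$$

Let $q_k$ be $q$ with its $k$-th factor removed, renormalized. Each $R_l$ is even and convex, so $q_k$ has an even log-concave density with respect to $\mathcal N(0,I/(16\lambda))$. By [4, Theorem 5.1], the even moments of a linear functional under such a law are at most those under the Gaussian. Thus $\mathbb E_{q_k}e^{2\lambda\langle s,g\rangle^2}\le2$ whenever $\|g\|\le1$. It follows that
$$\mathbb E_{q_k}W_k\le2\varepsilon\lambda,\qquad \mathbb E_{q_k}(1-2R_k)_+^4\ge1-8\,\mathbb E_{q_k}R_k\ge\tfrac12.$$
Each expectation in (4) is at most the ratio of these two quantities, and so at most $4\varepsilon\lambda$. The total is at most $5\lambda d+80K\varepsilon\lambda\le85\lambda d$. ∎

### A.4 Proof of Theorem 3

We obtain positivity from a high power of a fixed kernel, in the spirit of [5]. The exponent must be independent of both $d$ and $\mu$.

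Fix $0<\rho<r<\pi/4$ and $2r<R<\pi/2$. Let $\mu$ be any law on the unit ball. For $\alpha\ge1$, let $\mathcal H_\alpha$ be the Hilbert space of holomorphic functions on the complex unit ball with reproducing kernel $(1-\sum_j z_j\bar w_j)^{-\alpha}$. The case $\alpha=1$ is the Drury–Arveson space [1]. Monomials are orthogonal, with
$$\|z^n\|^2=\frac{n!}{\alpha(\alpha+1)\cdots(\alpha+|n|-1)}.$$

Let $S_j$ be multiplication by $z_j$, and put $S_u=\sum_ju_jS_j$ for $u\in\mathbb R^d$. The adjoint $S_j^*$ kills constants and acts as $(\ell-1+\alpha)^{-1}\partial_j$ on homogeneous polynomials of degree $\ell\ge1$. Hence $\sum_jS_jS_j^*\preceq I$, and in degree $\ell$ we have $[S_v^*,S_u]=(\langle u,v\rangle-S_uS_v^*)/(\ell+\alpha)$. For $u,v$ in the unit ball, this gives
$$\|S_u\|\le1,\qquad \|[S_v^*,S_u]\|\le2/\alpha.\tag{5}$$

**The Taylor coefficients of $1/\hat\mu$.** Expand $1/\hat\mu=\sum_jq_j$ near the origin, with $q_j$ homogeneous of degree $j$. Let $c^{(j)}$ be the symmetric coefficient tensor of $q_j$. The formula for the monomial norms shows that $\|c^{(j)}\|_{\rm HS}=\|q_j\|_{\mathcal H_1}$.

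For complex $\tau,z$ with $|\tau|\le R$ and $|z|\le1$, we have $\operatorname{Re}e^{i\tau z}\ge\kappa:=e^{-R}\cos R$. By Sz.-Nagy's theorem, every contraction has a unitary dilation, so $\operatorname{Re}e^{i\tau S_g}\succeq\kappa I$. Therefore $\mathbb E_g e^{i\tau S_g}$ is invertible, with inverse of norm at most $1/\kappa$.

The Taylor coefficients of this inverse in $\tau$ are the operators $q_j(S_1,\dots,S_d)$. Bound them by Cauchy's estimate and apply them to the constant function $1\in\mathcal H_1$. This gives
$$\|c^{(j)}\|_{\rm HS}\le\kappa^{-1}R^{-j}.\tag{6}$$

**Inverting an averaging map.** On $\mathcal H_\alpha$, put $U_g=e^{irS_g}$, and define $\mathcal E(X)=\mathbb E_g\,U_gXU_g^*$ for bounded operators $X$. The maps $D_j(X)=r(S_jX-XS_j^*)$ commute. Moreover $\mathcal E=\hat\mu(D_1,\dots,D_d)$, with an absolutely convergent homogeneous expansion.

For a word $I$ over $\{1,\dots,d\}$, let $S_I$ be the corresponding product. Then
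$$q_j(D)X=r^j\sum_{l=0}^j(-1)^{j-l}\binom jl\sum_{|I|=l,\ |J|=j-l}c^{(j)}_{IJ}\,S_IXS_J^*.$$
Each row operator $(S_I)_{|I|=l}$ is a contraction, so each inner sum has norm at most $\|c^{(j)}\|_{\rm HS}\|X\|$. By (6), the series $\sum_jq_j(D)$ converges absolutely. Taking the Cauchy product shows that it inverts $\mathcal E$. Thus
$$\|\mathcal E^{-1}\|\le L:=\kappa^{-1}(1-2r/R)^{-1}.$$

**The operator $X=\mathcal E^{-1}(I)$ is positive.** It is self-adjoint, since also $\mathcal E(X^*)=I$. Put $Y=\mathcal E(I)$. Since $\|U_g^{\pm1}\|\le e$, we have $e^{-2}I\preceq Y\preceq e^2I$.

The inequality $\|[e^A,e^{A'}]\|\le e^{\|A\|+\|A'\|}\|[A,A']\|$ and (5) give $\|[U_g,U_{g'}^*]\|\le2e^2/\alpha$. The operators $U_g$ commute with one another, so we obtain in turn
$$\|[U_g,Y]\|\le\frac{2e^3}\alpha,\qquad \|[U_g,Y^{-1}]\|\le\frac{2e^7}\alpha,\qquad \|\mathcal E(Y^{-1})-I\|\le\frac{2e^8}\alpha.$$
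Choose $\alpha=2e^{10}L$, which depends only on $r$ and $R$. Then $\|X-Y^{-1}\|\le e^{-2}$. Since $Y^{-1}\succeq e^{-2}I$, we get $X\succeq0$.

**The universal multiple.** For real $s$ with $\|s\|<r$, let $k_s$ be the reproducing kernel at $s/r$. Then $U_g^*k_s=e^{-i\langle s,g\rangle}k_s$. Hence
$$G(s,t):=\Big(1-\frac{\langle s,t\rangle}{r^2}\Big)^{-\alpha}=\langle\mathcal E(X)k_t,k_s\rangle=\hat\mu(s-t)\,\langle Xk_t,k_s\rangle.$$
So $G(s,t)/\hat\mu(s-t)\succeq0$, and $G$ does not depend on $\mu$.

Apply Lemma 4 with $\psi$ the first Dirichlet eigenfunction of the ball of radius $\rho$. Its energy is $j_{d/2-1}^2/\rho^2$, where $j_{d/2-1}\sim d/2$ is the first positive zero of the Bessel function $J_{d/2-1}$. On this ball,
$$\Gamma(s)=\alpha\Big(\frac d{r^2-\|s\|^2}+\frac{\|s\|^2}{(r^2-\|s\|^2)^2}\Big)=O_{\rho,r,R}(d).$$
We obtain one multiple of all laws on the unit ball, with second moment $j_{d/2-1}^2/\rho^2+O_{\rho,r,R}(d)$. Fixed parameters give the bound $Cd^2$ for every $d$. Letting $\rho\uparrow\pi/4$ slowly as $d\to\infty$ gives $(4/\pi^2+o(1))d^2$.

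**Upper bounds on $\Pi$.** If $Q=\mu_k*\nu_k$ for every $k$, the variance of each $\nu_k$ is at most that of $Q$. When the class means agree, centering the $\nu_k$ shifts all outputs equally. This bounds $\Pi(d,0)$. For $\delta>0$, apply Theorem 2 to each class with error $\delta/2$. This is possible with $\sigma^2=(8/\pi^2+o(1))\log(1/\delta)$.

**Lower bounds on $\Pi$.** Let $t_1,t_2,\dots$ be dense in $\{\|t\|\ge\pi/2\}$, and let $V>\Pi(d,\delta)$. Consider the classes $\mu_{[t_1]},\dots,\mu_{[t_J]}$ together with a zero class of probability $1-1/J$. Some noise for the zero class has second moment at most $V/(1-1/J)$ and satisfies (2) at $t_1,\dots,t_J$.

These noise laws are tight. A weak subsequential limit $\nu$ has second moment at most $V$ and satisfies $|\hat\nu(t)|\le2\delta$ for all $\|t\|\ge\pi/2$.

If $\delta=0$, then $\hat\nu$ has compact support, so $\nu$ has a density. By [6], a density on $\mathbb R^d$ whose characteristic function vanishes outside the unit ball has second moment at least $4j_{d/2-1}^2$. Rescaling gives
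$$V\ge16j_{d/2-1}^2/\pi^2=(4/\pi^2+o(1))d^2.$$

If $\delta>0$, fix $\eta>0$ and use (1) with $a=(1+\eta)\pi^2/(4d)$. A chi-squared tail bound gives $\Pr(\|t\|<\pi/2)\le e^{-c_\eta d}$ for some $c_\eta>0$. Therefore
$$e^{-(1+\eta)\pi^2V/(8d)}\le2\delta+e^{-c_\eta d}.$$
When $\log(1/\delta)=o(d)$, the right side is eventually at most $3\delta$. Taking logarithms and then letting $\eta\downarrow0$ proves the claim. ∎

### A.5 Proof of Theorem 1

**Upper bound in (a).** Suppose a first zero-mean noise turns class $k$ into $m_k+Z_k$, where the laws of the $Z_k$ are pairwise within $\delta_1$. Add the independent zero-mean vector
$$(\xi/\delta_2-1)(m_k-\bar m),\qquad \xi\sim\mathrm{Bernoulli}(\delta_2).$$
When $\xi=0$, the output is $\bar m+Z_k$. So the leakage is at most $\delta_1+\delta_2$, and the added power is $B(1/\delta_2-1)$. If $B=0$, we omit this step.

A common multiple $Q$ of the $\mu_k$ provides a first noise with $\delta_1=0$ and power at most the variance of $Q$. We then take $\delta_2=\delta$. There are three choices of $Q$:

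- The convolution $\mu_1*\dots*\mu_K$ has variance at most $K$.
- Proposition 5 gives variance at most $Cd\log(2+K/d)$.
- Section A.4 gives variance at most $Cd^2$.

For $\delta>0$, Theorem 2 provides $\delta_1=\delta^2$ at power $Cd\log(1/\delta)$. Taking $\delta_2=\delta-\delta^2$ adds at most $B/\delta+1$. Since $\Lambda\ge1$, the best of these four constructions proves the bound.

**Lower bound in (a).** This is the standard comparison of maximal correlation with the Dobrushin coefficient. Let $y$ be the label. Define $\mathcal Tf=\mathbb E[f(\tilde g)\mid y]$, whose adjoint is $\mathcal T^*u=\mathbb E[u(y)\mid\tilde g]$.

Leakage at most $\delta$ implies that $\mathcal T\mathcal T^*$ multiplies the oscillation $\max u-\min u$ by at most $\delta$. Its eigenvalues on mean-zero functions are therefore at most $\delta$, so $\operatorname{Var}(\mathcal Tf)\le\delta\operatorname{Var}f(\tilde g)$. Summing over the coordinate functions gives $B\le\delta(1+P)$ for any feasible power $P$.

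**Part (b).** Let $J=\lfloor K/2\rfloor$. We use at most $J$ classes of the form $\mu_{[t]}$ and give all other classes gradient zero. The zero classes have total probability at least $1/2$. It thus suffices to bound from below the second moment $V$ of any noise $\nu$ that satisfies (2) at the chosen frequencies.

Put $L=\min\{\log(2+K/d),\log(1/\delta),d\}$, so that $\Lambda=\min\{K,dL\}$. Let $L_0$ be a sufficiently large universal constant.

*Case $L\le L_0$.* Take $t_k=(\pi/2)e_k$ for $k\le\min\{J,d\}$. Then
$$\tfrac12\ge\operatorname{Re}\hat\nu(t_k)\ge1-\tfrac{\pi^2}8\,\mathbb E\langle n,e_k\rangle^2.$$
Hence $V\ge(4/\pi^2)\min\{J,d\}\ge c\Lambda$.

*Case $L>L_0$.* Draw $t_1,\dots,t_J$ independently from $\mathcal N(0,(50/d)I)$, and let $F$ be the fraction with norm below $\pi/2$. The chi-squared Chernoff bound gives $\mathbb EF\le(e\pi^2/200)^{d/2}\le e^{-d}$. Define
$$D(x)=\frac1J\sum_k\cos\langle t_k,x\rangle-e^{-25\|x\|^2/d},\qquad Y=\sup_x\frac{|D(x)|}{1+\|x\|^2/d}.$$

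Apply symmetrization and then the contraction principle [8, Theorem 4.12] to the $1$-Lipschitz function $\cos(\cdot)-1$, which vanishes at zero. Each step costs a factor of two. With independent random signs $\epsilon_k$, we get
$$\mathbb E\sup_{\|x\|\le u}|D(x)|\le4u\,\mathbb E\Big\|\frac1J\sum_k\epsilon_kt_k\Big\|\le4u\sqrt{50/J}.$$
Summing over the shells with outer radii $2^j\sqrt d$ yields
$$\mathbb EY\le4\sqrt{50d/J}\,\Big(1+\sum_{j\ge1}2^j4^{1-j}\Big)\le142\sqrt{d/J}.$$

Fix frequencies with $F+Y\le e^{-d}+142\sqrt{d/J}$, and use the class $\mu_{[t_k]}$ whenever $\|t_k\|\ge\pi/2$. Integrate the definition of $D$ against $\nu$. By (1) and (2),
$$e^{-25V/d}\le2\delta+F+Y(1+V/d).$$
Since $1+V/d\le e^{V/d}$, this implies
$$e^{-26V/d}\le2\delta+e^{-d}+142\sqrt{d/J}.$$
We have $\delta\le e^{-L}$, $d\ge L$ and $J/d\ge(e^L-2)/3$. So the right side is at most $e^{-L/4}$ once $L_0$ is large enough. Hence $V\ge dL/104\ge\Lambda/104$. ∎
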